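\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the cluster structures forced by a narrow gap\\ in the distance distribution in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a probability measure on a compact subset of a Hilbert space give small measure to the pairs at distance in $(r,cr]$ and to the $(k+1)$-tuples with all distances above $r$. We ask how much of it can be covered by $k$ clusters of bounded diameter that lie at distance at least $r$ from each other, in the worst case over $k$ and the dimension. In general metric spaces no positive share is guaranteed when $c<2$. We show that in Hilbert space a positive share is guaranteed exactly when $c>\sqrt3$, and that this share is asymptotic to $2(c^2-3)$ at the threshold. Clusters of large fixed diameter are guaranteed to cover almost everything exactly when $c\gs2\cos\frac{\pi}{12}$. The share is found exactly for all $c\gs2\cos\frac{\pi}{8}$ in the limit of large diameters, and for all $c\gs2\cos\frac{\pi}{12}$ for diameter $2r$.

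\textit{Keywords}: clustering, distance distribution, Hilbert space, line graph, fractional matching, abelian cover.
\end{abstract}

\section{Introduction}

A dip in the histogram of pairwise distances is commonly read as a sign that the data consist of clusters. Pushnyakov~\cite{push1} justified this reading for compact metric spaces with a measure. If few distances lie in $(r,3r]$, and few $(k+1)$-tuples have all distances above $r$, then $k$ separated clusters of diameter at most $2r$ cover almost the whole space. He suggested that the endpoint $3r$ might be lowered. In~\cite{push2} he improved the error term under an additional assumption, for the same interval.

Such arguments rest on the triangle inequality: two consecutive short steps cannot jump over the gap. For a gap $(r,cr]$ with $c<2$ they can, and in a general metric space such a gap guarantees nothing. Data, however, are usually vectors of high dimension. This leads to the question studied here: what does a gap of ratio less than $2$ force in a Euclidean space of arbitrary dimension?

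It turns out that for $c\gs\sqrt3$ it forces the data to form a graph. Apart from a set of small measure, the space splits into pieces indexed by the \textit{edges} of a graph, and two pieces are close only when their edges meet. For $c>\sqrt3$ this graph is sparse, which yields clusters of positive total measure. For $c\gs2\cos\frac{\pi}{12}\approx1.932$ it consists of paths and cycles. We show that both thresholds are sharp, and we compute the guaranteed measure exactly in the ranges listed in Section~2.

Both constants have appeared in approximation algorithms. Nagarajan, Schieber and Shachnai~\cite{nss} use the fact that a unit ball has no three points at mutual distances above $\sqrt3$ to reduce the Euclidean $k$-supplier problem to edge cover. The number $2\cos\frac{\pi}{12}=\sqrt{2+\sqrt3}$ is Mentzer's hardness factor for the planar $k$-center problem, see~\cite{chen}. The graphs of short pairs that arise below belong to the class of dominoes of Kloks, Kratsch and M\"uller~\cite{kkm}. We know of no earlier bounds for the measure of cluster structures with $c<2$.

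We first treat finite sets in which the gap is empty, and then construct examples. In the last section a sampling argument carries the lower bounds over to arbitrary compact sets, with an error term independent of the dimension.

\section{Statement of the problem}

Let $X$ be a compact subset of a real Hilbert space and $\mu$ a Borel probability measure on $X$. We choose the scale so that $r=1$.

\begin{dfn}
A cluster structure of order $k$ and width $D$ is a family of $k$ Borel subsets of $X$, possibly empty, of diameter at most $D$ and at pairwise distances at least $1$. The supremum of the measures of the unions of such families is denoted by $\mu^*_{k,D}(X)$.
\end{dfn}

The structures of~\cite{push1} have width $2$. Fix $c>1$. A pair $(x,y)$ is \textit{short} if $|x-y|\ls1$, \textit{medium} if $1<|x-y|\ls c$, and \textit{long} otherwise. An \textit{anticlique} is a tuple with no short pair. We impose the two conditions of~\cite{push1}, with $c$ in place of $3$:
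\begin{equation}
\mu^{2}\{\text{medium pairs}\}\ls\alpha,\qquad
\mu^{k+1}\{\text{anticliques of order }k+1\}\ls\beta .
\label{eq:cond}
\end{equation}
Here $\alpha,\beta>0$ and tuples are ordered.

\begin{dfn}
The guaranteed measure is
$$
\psi_D(c)=\inf_{k\gs2}\ \lim_{\alpha,\beta\downarrow0}\ \inf_{(X,\mu)}\mu^*_{k,D}(X),
\qquad \psi_\infty(c)=\sup_{D<\infty}\psi_D(c),
$$
where $(X,\mu)$ runs over all spaces as above, of any dimension, that satisfy~\eqref{eq:cond}.
\end{dfn}

To describe the answer, put $c_t=\bigl(2+\sqrt{2t/(t-1)}\bigr)^{1/2}$. These numbers decrease from $c_3=2\cos\frac{\pi}{12}$ to $c_\infty=2\cos\frac{\pi}{8}\approx1.848$. Let
$$
\theta=\theta(c)=\left\{
\begin{array}{ll}
1-(c^2-2)^{-2}, & \sqrt3<c\ls c_\infty,\\[2pt]
\frac12+\frac1t, & c_{t+1}\ls c<c_t,\quad t=3,4,\dots,\\[2pt]
1, & c\gs c_3 .
\end{array}\right.
$$
We shall prove in Theorem~\ref{th:main} that $\psi_\infty=0$ for $c\ls\sqrt3$, that $\psi_\infty=\theta$ for $c\gs c_\infty$, and that $\theta\ls\psi_\infty\ls1/\lfloor1/\theta\rfloor$ in between. The function $\psi_2$ is also positive for $c>\sqrt3$ and has the same asymptotics at $\sqrt3$. For $c_3\ls c<2$ it equals $3m/(4m+1)$, where
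\begin{equation}
m=m(c)=\min\Bigl\{j\in\mathbb N\colon 2\cos\frac{\pi}{4j+1}>c\Bigr\}\gs3 .
\label{eq:m}
\end{equation}
We do not determine $\psi_2$ exactly on $(\sqrt3,c_3)$, nor $\psi_\infty$ at the points of $(\sqrt3,c_\infty)$ where $1/\theta$ is not an integer.

The main obstacle to clustering is the following one.

\begin{state}
Let the points of a finite metric space $X$ with the uniform measure be the edges of a graph $(V,E)$. Suppose that edges with a common vertex are at distance less than $1$, and that the edge set of every cycle has diameter greater than $D$. Then $\mu^*_{k,D}(X)\ls|V|/|E|$ for all $k$.
\label{st:forest}
\end{state}
\begin{proof}
Two covered edges with a common vertex lie in the same cluster. Hence the covered edges form a forest.
\end{proof}

For example, let $c<2$ and take a connected $d$-regular graph of large girth. Give its edge set the path metric of the line graph, multiplied by a number from $(c/2,1)$. There are no medium pairs, so~\eqref{eq:cond} holds with $k=|X|$ and all $\alpha,\beta$, while $\mu^*_{k,D}\ls2/d$. Thus over all metric spaces the guaranteed measure vanishes for $c<2$.

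\section{The skeleton of a set without medium pairs}

In Sections 3--5 we assume $c\gs\sqrt3$. A finite subset of a Hilbert space with no medium pairs is called a \textit{gap set}. Points $x,y$ are \textit{near} if $|x-y|\ls1$, and \textit{far} otherwise; every point is near itself. Cliques, induced paths and induced cycles refer to the graph of short pairs. We use the quadrilateral inequality
\begin{equation}
|x_1-x_3|^2+|x_2-x_4|^2\ls|x_1-x_2|^2+|x_2-x_3|^2+|x_3-x_4|^2+|x_4-x_1|^2,
\label{eq:quad}
\end{equation}
whose two sides differ by $|x_1-x_2+x_3-x_4|^2$.

\begin{state}
In a gap set:
\begin{enumerate}
\item[(a)] no point is near three pairwise far points;
\item[(b)] no point is near all vertices of an induced path on four vertices;
\item[(c)] the length $n\gs4$ of an induced cycle satisfies $2\cos\frac{\pi}{n}>c$, so that $n\gs7$.
\end{enumerate}
\label{st:forb}
\end{state}
\begin{proof}
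(a) If $z$ is near $x_1,x_2,x_3$, then $\sum_{i<j}|x_i-x_j|^2\ls3\sum_i|x_i-z|^2\ls9\ls3c^2$.

(b) Let $z$ be near all vertices of the path $x_1x_2x_3x_4$. By~\eqref{eq:quad},
$$
|x_1-x_3|^2+|x_2-z|^2\ls3+|x_3-z|^2,\qquad |x_2-x_4|^2+|x_3-z|^2\ls3+|x_2-z|^2 .
$$
Adding, we get $|x_1-x_3|^2+|x_2-x_4|^2\ls6$. So these two pairs are not both long.

(c) Every $n$-th root of unity $\zeta$ satisfies $|\zeta^2-1|\ls2\cos\frac{\pi}{n}\,|\zeta-1|$. By Parseval's identity on $\mathbb Z/n\mathbb Z$,
$$
nc^2<\sum_i|x_{i+2}-x_i|^2\ls4\cos^2\frac{\pi}{n}\sum_i|x_{i+1}-x_i|^2\ls4n\cos^2\frac{\pi}{n}.\qedhere
$$
\end{proof}

Two points of a gap set $S$ are \textit{twins} if they are near the same points of $S$. This equivalence relation divides $S$ into \textit{classes}. Choose one representative in each class. The passage from forbidden subgraphs to a line graph in the next statement is known~\cite{kkm}; we include the short argument.

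\begin{state}
The representatives can be indexed as $x_e$ by the edges of a simple graph $H$ so that $x_e$ is near $x_f$ exactly when $e$ and $f$ have a common vertex. The length $n$ of every cycle of $H$ satisfies $2\cos\frac{\pi}{n}>c$, and no two pendant edges meet. If $S$ has no anticlique of order $k+1$, then $H$ has no matching of size $k+1$ and has at most $4k^2$ edges.
\label{st:skeleton}
\end{state}
\begin{proof}
We work in the set of representatives, which has no distinct twins. Suppose that distinct near points $x,y$ are both near each of two far points $a,a'$. Some point $z$ is near just one of $x,y$, say $x$. By Proposition~\ref{st:forb}(a) we may assume that $z$ is near $a$. If $z$ is near $a'$, then $aza'y$ is an induced $4$-cycle. Otherwise $zaya'$ is an induced path all of whose vertices are near $x$. Both are impossible.

It follows that two distinct near points lie in a unique maximal clique. Consequently, points other than $x$ taken from different maximal cliques through $x$ are far. So $x$ lies in at most two maximal cliques. Take the maximal cliques as the vertices of $H$. A point lying in two of them becomes an edge between them, and a point lying in only one becomes an edge from it to a new leaf. This graph is simple and has the required adjacencies.

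Three pairwise near points lie in a common maximal clique, so $H$ has no triangles. A longer cycle of $H$ gives an induced cycle of the same length, and Proposition~\ref{st:forb}(c) applies. Two pendant edges that meet would be twins.

A matching gives an anticlique. Hence the vertex set $Q$ of a maximal matching has at most $2k$ elements, and it meets every edge. An edge inside $Q$ determines a pair in $Q$. A vertex outside $Q$ of degree $j\gs2$ determines $\binom j2\gs j/2$ pairs of its neighbours. No pair occurs twice, as there are no cycles of length $3$ or $4$. This accounts for at most $2\binom{2k}{2}$ edges. The others are pendant, and there are at most $2k$ of them.
\end{proof}

\begin{dfn}
The graph $H$, together with the points $x_e$, is the skeleton of $S$. Its non-pendant edges are called inner.
\end{dfn}

\section{Estimates for the heights}

The points $x_e$ with $e\ni u$ form a set of diameter at most $1$. We shall see that the point of an inner edge has to stick out of this set at one of its ends, and that few points can stick out far. For a vertex $u$ of degree at least $2$ and an edge $e\ni u$, put
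$$
b_{eu}=2\dist^2\bigl(x_e,\ \conv\{x_f\colon f\ni u,\ f\ne e\}\bigr)\ls2,\qquad
\varphi_{eu}=1-\frac1{\max\{1,b_{eu}\}} .
$$
Write $w=c^2-2\gs1$.

\begin{state}
\begin{enumerate}
\item[(a)] An inner edge $e=uv$ has $b_{eu}b_{ev}>w^2$, and hence $b_{eu}>w^2/2$.
\item[(b)] Let $J$ be a set of $j\gs2$ edges at $u$, and let $\sigma\ls1$ be the mean of $|x_f-x_g|^2$ over distinct $f,g\in J$. Then
$$
\sum_{f\in J}b_{fu}\ls\frac{\sigma j^2}{j-1},\qquad\text{and}\qquad b_{eu}\ls2-\frac{j-1}{j}\,\sigma\quad\text{for } e\ni u,\ e\notin J.
$$
\item[(c)] If $\deg u\gs3$, then $b_{eu}+b_{fu}\ls3$ for distinct $e,f\ni u$.
\item[(d)] $\sum_{e\ni u}\varphi_{eu}\ls1$.
\end{enumerate}
\label{st:heights}
\end{state}
\begin{proof}
(a) Place the origin at $x_e$. Let $y=\sum\lambda_fx_f$ and $y'=\sum\lambda'_gx_g$ be the points nearest to $x_e$ in the convex hulls that define $b_{eu}$ and $b_{ev}$. As $H$ has no triangles, all pairs $(x_f,x_g)$ are long. Therefore
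$$
c^2<\sum_{f,g}\lambda_f\lambda'_g|x_f-x_g|^2\ls2-2\langle y,y'\rangle\ls2+\sqrt{b_{eu}b_{ev}} .
$$

(b) Let $\bar x$ be the centroid of the points $x_f$, $f\in J$. Then $\sum_{f\in J}|x_f-\bar x|^2=\sigma(j-1)/2$. The distance from $x_f$ to the centroid of the other $j-1$ points is $\frac{j}{j-1}|x_f-\bar x|$, which gives the first bound. The second follows from
$$
|x_e-\bar x|^2=\frac1j\sum_{f\in J}|x_e-x_f|^2-\frac1j\sum_{f\in J}|x_f-\bar x|^2 .
$$

(c) For a third edge $g\ni u$ we have
$$
\Bigl|x_e-\frac{x_f+x_g}2\Bigr|^2+\Bigl|x_f-\frac{x_e+x_g}2\Bigr|^2=|x_e-x_f|^2+\frac{|x_e-x_g|^2+|x_f-x_g|^2}4\ls\frac32 .
$$

(d) Let $J=\{e\ni u\colon b_{eu}>1\}$ and $j=|J|$. The case $j\ls1$ is trivial. Otherwise (b) and the inequality between the arithmetic and harmonic means give $\sum_{e\in J}1/b_{eu}\gs j-1$.
\end{proof}

\begin{state}
If $c\gs c_3$, the skeleton is a disjoint union of paths and cycles. If $c\gs2$, it is a matching.
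\label{st:paths}
\end{state}
\begin{proof}
For $c\gs c_3$ we have $w^2\gs3$, so $b_{eu}>3/2$ for all inner edges. A vertex of degree at least $3$ lies on two inner edges, contrary to Proposition~\ref{st:heights}(c). For $c\gs2$ an inner edge would have $b_{eu}>2$, so all edges are pendant.
\end{proof}

\section{A lower bound in the finite case}

Proposition~\ref{st:forest} suggests comparing the numbers of vertices and edges of the skeleton. We show that each vertex can distribute a unit charge among its edges so that every edge receives $\theta$.

\begin{state}
Let $c>\sqrt3$. There are numbers $z_{eu}\gs0$, $e\ni u$, such that $\sum_{e\ni u}z_{eu}\ls1$ for every vertex $u$ of the skeleton and $z_{eu}+z_{ev}=\theta$ for every edge $e=uv$.
\label{st:charge}
\end{state}
\begin{proof}
It suffices to give each edge at least $\theta$. A pendant edge takes $1$ from a leaf, so we consider inner edges. For $c\gs c_3$ each end gives $1/2$, which is possible by Proposition~\ref{st:paths}. For $c\ls c_\infty$ take $z_{eu}=\varphi_{eu}$. This is allowed by Proposition~\ref{st:heights}(d), and
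$$
\varphi_{eu}+\varphi_{ev}\gs1-(1-\varphi_{eu})(1-\varphi_{ev})\gs1-\frac1{b_{eu}b_{ev}}>1-w^{-2}.
$$

Now let $c_{t+1}\ls c<c_t$ with $t\gs3$. Then $w^2\gs2(1+1/t)$, so every inner edge satisfies
\begin{equation}
b_{eu}b_{ev}>2\Bigl(1+\frac1t\Bigr),\qquad b_{eu}>1+\frac1t,\qquad\varphi_{eu}>\frac1{t+1}.
\label{eq:inner}
\end{equation}
Let $s_u$ be the number of inner edges at $u$. By Proposition~\ref{st:heights}(d), $s_u\ls t$. A vertex with $s_u\ls2$ gives $1/2$ to each of its inner edges. A vertex with $s_u\gs3$ gives $1/t$ to each and keeps a \textit{reserve} $1-s_u/t$.

Only the edges $uv$ with $s_u,s_v\gs3$ can now be short of charge. Call them \textit{heavy}; each needs a further $\frac12-\frac1t$. Distinct inner edges $f,g$ at $u$ satisfy $|x_f-x_g|>c-1$, since some edge meets $f$ and is disjoint from $g$. Apply Proposition~\ref{st:heights}(b) to the set $J$ of inner edges at $u$ other than a heavy edge $e$. It gives
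\begin{equation}
b_{eu}\ls2-(c-1)^2\,\frac{s_u-2}{s_u-1}.
\label{eq:heavy}
\end{equation}
We distinguish three cases.

\begin{enumerate}
\item $t=3$. Here $c>1.9$, and~\eqref{eq:heavy} gives $b_{eu},b_{ev}<1.6$. This contradicts~\eqref{eq:inner}, so there are no heavy edges.

\item $4\ls t\ls8$. Here $w\gs3/2$ and $c>1.87$. A heavy edge $e$ has an end $u$ with $b_{eu}>3/2$, and~\eqref{eq:heavy} forces $s_u=3$. By Proposition~\ref{st:heights}(c) no other edge $f\ni u$ has $b_{fu}>3/2$. So $e$ may take the whole reserve of $u$, which is $1-\frac3t\gs\frac12-\frac1t$.

\item $t\gs9$. Here $c>1.8477$, so at both ends of a heavy edge $e=uv$ inequality~\eqref{eq:heavy} gives $b_{eu},b_{ev}<B$, where $B=1.641$.

We claim that $s_u\ls t/2+1$. Otherwise the set $J$ has $j>t/2$ elements. By~\eqref{eq:inner} and the first bound of Proposition~\ref{st:heights}(b), $\sigma>(1+\frac1t)\frac{j-1}j$. The second bound then yields
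$$
b_{eu}<2-\Bigl(1+\frac1t\Bigr)\Bigl(1-\frac2t\Bigr)^2<1+\frac3t\ls1.2\Bigl(1+\frac1t\Bigr).
$$
As $1.2B<2$, this contradicts~\eqref{eq:inner}.

For inner edges put $U_{eu}=(t+1)\varphi_{eu}-1=t-(t+1)/b_{eu}>0$. At a vertex $u$ these numbers sum to at most $t+1-s_u$. Let each end $u$ of a heavy edge $e$ give it a further $(1-\frac2t)U_{eu}/t$. The reserve suffices, because $t+1-s_u\gs t/2$ implies $(1-\frac2t)(t+1-s_u)\ls t-s_u$. Finally, $(\frac1{b_{eu}}-\frac1B)(\frac1{b_{ev}}-\frac1B)\gs0$ and~\eqref{eq:inner} give
$$
(t+1)\Bigl(\frac1{b_{eu}}+\frac1{b_{ev}}\Bigr)\ls\frac{t+1}B+\frac{Bt}2<1.43\,t+0.61\ls\frac{3t}2 .
$$
Thus $U_{eu}+U_{ev}\gs t/2$, and $e$ receives at least $\frac12-\frac1t$ more.\qedhere
\end{enumerate}
\end{proof}

Call a set $F$ of edges \textit{$D$-bounded} if any two edges in one component of $F$ are joined by a chain $e_0,\dots,e_j$ in $F$ with $j\ls D$, in which consecutive edges meet. Standard rounding devices turn the charges into such sets.

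\begin{thm}
The skeleton of a gap set has a random $D$-bounded set of edges that contains each edge with probability at least $p$, in each of the following cases:
\begin{enumerate}
\item[(i)] $c>\sqrt3$, $D=3L$ with an integer $L\gs3$, and $p=(1-2/L)\,\theta$;
\item[(ii)] $c>\sqrt3$, $D=2$, and $p=\theta\,(\sqrt{1+\theta}-\sqrt\theta)^2$;
\item[(iii)] $c_3\ls c<2$, $D=2$, and $p=3m/(4m+1)$ with $m$ from~\eqref{eq:m};
\item[(iv)] $c\gs2$, $D=2$, and $p=1$.
\end{enumerate}
\label{th:finite}
\end{thm}
\begin{proof}
(i) The numbers $z_{eu}$ form a fractional matching in the bipartite incidence graph of edges and vertices. A fractional matching of a bipartite graph is a convex combination of matchings~\cite[Ch.~18]{schr}. So there is a random set of edges, containing each edge with probability $\theta$, whose members are matched to distinct endpoints. Each of its components has at most one cycle.

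From every cycle of length at least $L$ delete a uniformly random edge. In each component take as the root the remaining cycle, or a vertex if there is no cycle. An edge outside the root has level $i$ if its ends are at distances $i-1$ and $i$ from the root. Choose a residue modulo $L$ uniformly and delete the edges whose level has this residue. An edge survives both deletions with probability at least $1-2/L$. The resulting components have diameter at most $2(L-1)+L/2$, so the set is $3L$-bounded.

(ii) Declare each vertex a centre independently with probability $\tau$. For a non-centre $u$, let $W_u$ be the sum of $z_{eu}$ over the edges from $u$ to centres. If $W_u>0$, let $u$ choose one of these edges, with probabilities $z_{eu}/W_u$. The chosen edges form disjoint stars.

Let $e=uv$. Given that $v$ is a centre and $u$ is not, the mean of $W_u$ is at most $\theta+\tau$. By Jensen's inequality $u$ chooses $e$ with probability at least $\tau(1-\tau)z_{eu}/(\theta+\tau)$. The two ends cannot both choose $e$, so $e$ is chosen with probability at least $\theta\tau(1-\tau)/(\theta+\tau)$. Take $\tau=\sqrt{\theta^2+\theta}-\theta$.

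(iii) We use Proposition~\ref{st:paths}. From a path delete every fourth edge, with a uniform shift; each edge remains with probability $3/4$. From a cycle of length $n$ delete $\lceil n/4\rceil$ edges so that no four consecutive edges remain, and rotate the pattern uniformly. Proposition~\ref{st:skeleton} gives $n\gs4m-2$. For $n\ls4m$ the deleted share is at most $\frac m{4m-2}$, and for $n\gs4m+1$ it is at most $\frac14+\frac3{4n}$. Neither exceeds $\frac{m+1}{4m+1}$.

(iv) The skeleton is a matching, and we take all its edges.
\end{proof}

\section{Upper bounds for the guaranteed measure}

A gap set $X$ with the uniform measure satisfies~\eqref{eq:cond} with $k=|X|$ and all $\alpha,\beta$. So it is enough to construct gap sets that are hard to cover.

\begin{state}
If $c_3\ls c<2$, then $\psi_2(c)\ls3m/(4m+1)$.
\label{st:polygon}
\end{state}
\begin{proof}
Take the vertices of a regular polygon with $n=4m+1\gs13$ sides of length $\lambda$ slightly below $1$. Its shortest diagonal is $2\lambda\cos\frac{\pi}{n}>c$. Four consecutive covered vertices would lie in one cluster, of diameter at least $\lambda(1+2\cos\frac{2\pi}n)>2$. Hence at least $m+1$ vertices are not covered.
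\end{proof}

In the main example a regular simplex is placed at each vertex of a graph, and neighbouring simplices share a corner and point in opposite directions. We close the cycles in the maximal abelian cover, in the manner of the standard realizations of crystal lattices of Kotani and Sunada~\cite{ks}.

\begin{state}
Let $s,t\gs2$ be integers, not both equal to $2$, and let
$$
1<c<\gamma=\Bigl(2+\sqrt{\tfrac{st}{(s-1)(t-1)}}\Bigr)^{1/2}.
$$
Then $\psi_\infty(c)\ls\frac1s+\frac1t$.
\label{st:crystal}
\end{state}
\begin{proof}
\textit{The tree.} Consider the infinite tree in which every edge joins a vertex of degree $s$ to a vertex of degree $t$. For a path $P=(e_0,\dots,e_n)$, let $v_i$ be the common vertex of $e_{i-1}$ and $e_i$, and put
$$
K(e_0,e_n)=\prod_{i=1}^n\frac{-1}{\deg v_i-1},\qquad K(e,e)=1 .
$$
Fix an edge $e$ and one of its two sides. If there are $n_i$ edges at distance $i$ from $e$ on that side, then $K(e,\cdot)=(-1)^i/n_i$ on them. Since $(s-1)(t-1)>1$, the number $\kappa=\sum_fK(e,f)^2$ is finite; it does not depend on $e$. The function $K(e',\cdot)$ sums to zero at every vertex, so its sum over those $n_i$ edges is $(-1)^iK(e',e)$. Hence $\sum_fK(e,f)K(e',f)=\kappa K(e,e')$. The vectors $\xi_e=K(e,\cdot)/\sqrt\kappa\in\ell_2$ therefore have Gram matrix $K$.

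Put $a_v=\sqrt{\frac{\deg v-1}{2\deg v}}\in[\frac12,\frac1{\sqrt2})$ and
\begin{equation}
\Delta(P)=\sum_{i=1}^n(-1)^ia_{v_i}(\xi_{e_i}-\xi_{e_{i-1}}).
\label{eq:delta}
\end{equation}
The summands are unit vectors. Their inner products are positive, since this is true of the vectors $(-1)^i\xi_{e_i}$. For consecutive summands the inner product is
$$
a_{v_i}a_{v_{i+1}}\Bigl(1+\frac1{s-1}\Bigr)\Bigl(1+\frac1{t-1}\Bigr)=\frac{\gamma^2-2}2 .
$$
Thus $|\Delta(P)|=1$ for $n=1$, and $|\Delta(P)|\gs\gamma$ for $n\gs2$.

\textit{The cover.} Fix $D$. Choose $\eps>0$ with $(\gamma-\eps)/(1+3\eps)>c$, and let $R=3/\eps$. Let $\xi_e^N$ be the restriction of $\xi_e$ to the edges within distance $N$ of $e$, where $N$ is so large that $|\xi_e-\xi_e^N|\ls\eps/(2R^2+4)$. There are finite connected bipartite graphs $H_0=(V_0,E_0)$ with degrees $s$ and $t$ on the two sides and arbitrarily large girth $g$~\cite{flsuw}. We take $g$ large in terms of $N$, $\eps$ and $D$. Then $\xi^N_e$ is defined as a vector of $\mathbb R^{E_0}$ for $e\in E_0$. Along any path with at most $R^2+2$ edges these vectors have the same inner products as in the tree.

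Orient the edges of $H_0$ from one side to the other. Regard an edge $uv$ as a segment of length $a_u+a_v\gs1$, with a \textit{mark} at distance $a_u$ from $u$. To a walk from a fixed base vertex assign the vector of $\mathbb R^{E_0}$ that records the signed length travelled along each edge. These vectors form a graph $\widetilde H\subset\mathbb R^{E_0}$, the maximal abelian cover of $H_0$, with one mark on each edge. The vectors of closed walks form a lattice, which acts freely on $\widetilde H$ by translations with quotient $H_0$.

Let $y\ne y'$ be marks of $\widetilde H$ with $|y-y'|\ls R$. A walk from $y$ to $y'$ defines an integer flow of value $1$ between their images in $H_0$ (a circulation if the images coincide). Apart from the edges containing these images, each edge that carries flow contributes at least $1$ to $|y-y'|^2$. So the flow lives on at most $R^2+2<g$ edges. They form a forest, and hence the flow runs along a path $P$. This means that $y$ and $y'$ are joined by a lift of $P$, and that $\pm(y'-y)$ is given by~\eqref{eq:delta} with the basis vectors $\delta_e$ in place of $\xi_e$.

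\textit{The gap set.} Apply to the marks the linear map
$$
\delta_e\mapsto\frac1{1+3\eps}\,(\xi_e^N,\ \eps\delta_e)\in\mathbb R^{E_0}\oplus\mathbb R^{E_0}.
$$
For paths with at most $R^2+2$ edges, truncation changes $\Delta(P)$ by at most $\eps$. Hence marks of adjacent edges go to points at distance at most $(1+2\eps)/(1+3\eps)<1$. Marks $y,y'$ of disjoint edges go to points at distance at least $(\gamma-\eps)/(1+3\eps)>c$. This follows from the first component of the map if $|y-y'|\ls R$, and from the second otherwise. Every cycle of $\widetilde H$ contains a lift of a path of $H_0$ with $g-1$ edges. So the image of its marks has diameter at least $\eps\sqrt{g-3}/(1+3\eps)>D$.

Finally, choose one lift of each vertex of $H_0$, translate these by all elements of a large box in the lattice, and take the induced subgraph of $\widetilde H$. As the box grows, its ratio of vertices to edges tends to $|V_0|/|E_0|=\frac1s+\frac1t$. The images of its marks form a gap set, and Proposition~\ref{st:forest} gives $\psi_D(c)\ls\frac1s+\frac1t$.
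\end{proof}

\section{Extension to an arbitrary compact set}

Again let $c\gs\sqrt3$. We shall read the skeleton off a random sample and assign the other points of $X$ to its edges. The difficulty is that \textit{all} pairs from different clusters must be separated, including pairs too rare to appear in a sample. This is the purpose of the third condition below.

A class $C$ of a gap set $S$ is \textit{simplicial} if the points of $S$ near it form a clique. Distinct simplicial classes are far from each other, since otherwise their points would be twins.

\begin{dfn}
A point $x$ is attached to a class $C$ of a gap set $S$ if
\begin{enumerate}
\item[(1)] $S\cup\{x\}$ is a gap set;
\item[(2)] $x$ is near the same points of $S$ as the points of $C$ are;
\item[(3)] in case $C$ is simplicial, $\dist(x,C')\gs\dist(C,C')$ for every other simplicial class $C'$.
\end{enumerate}
We then also say that $x$ is attached to $S$.
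\end{dfn}

The class is determined by (2), and each point of $S$ is attached to its own class.

\begin{state}
If $x$ and $y$ are attached to classes $C$ and $C'$ of $S$ that are far from each other, then $|x-y|>1$.
\label{st:sep}
\end{state}
\begin{proof}
Suppose that $|x-y|\ls1$. Then $S\cup\{x,y\}$ is a gap set. Take $x'\in C$ and $y'\in C'$ with $|x'-y'|=\dist(C,C')$. The path $x'xyy'$ is induced. A point of $S$ near both $C$ and $C'$ would be near all its vertices, so by Proposition~\ref{st:forb}(b) there is none. Thus every point of $S$ near $C$ is near $x$ and far from $y$. By Proposition~\ref{st:forb}(a), applied at $x$, the class $C$ is simplicial. The same holds for $C'$.

Now (3) gives $|x-y'|\gs|x'-y'|$. By~\eqref{eq:quad},
$$
|x'-y|^2+|x-y'|^2\ls3+|x'-y'|^2 .
$$
Hence $|x'-y|^2\ls3$, although the pair $(x',y)$ is long.
\end{proof}

\begin{state}
Let $T$ be a gap set with no anticlique of order $k+1$. Then all but at most $5k^2$ points $x\in T$ are attached to $T\setminus\{x\}$.
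\label{st:loo}
\end{state}
\begin{proof}
By Proposition~\ref{st:skeleton}, at most $4k^2$ points are alone in their class. Deleting any other point $x$ does not change which of the remaining points are twins, nor which classes are simplicial. So (1) and (2) hold for $x$. Condition (3) can fail only if $x$ is the unique point of its simplicial class closest to another simplicial class. There are at most $k$ simplicial classes, and so at most $k(k-1)$ such points.
\end{proof}

We combine these statements by the leave-one-out argument familiar from sample compression in learning theory, cf.~\cite{fw}.

\begin{thm}
Let $c\gs\sqrt3$, and let a compact subset $X$ of a Hilbert space with a Borel probability measure $\mu$ satisfy~\eqref{eq:cond}. Put
$$
\eta=5k\sqrt\alpha+16k\beta^{\frac1{k+1}} .
$$
Then there are a gap set $S\subset X$ with no anticlique of order $k+1$, and disjoint Borel sets $A_e\subset X$ indexed by the edges of its skeleton, such that $\sum_e\mu(A_e)\gs1-\eta$ and
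\begin{enumerate}
\item[(a)] if $e$ and $f$ have a common vertex, then $|x-x_f|\ls1$ for all $x\in A_e$;
\item[(b)] if $e$ and $f$ are disjoint, then $|x-y|>1$ for all $x\in A_e$, $y\in A_f$.
\end{enumerate}
Moreover, for $c$, $D$, $p$ as in any case of Theorem~\ref{th:finite},
\begin{equation}
\mu^*_{k,D}(X)\gs p\,(1-\eta).
\label{eq:final}
\end{equation}
\label{th:compact}
\end{thm}
\begin{proof}
Let $y_0,\dots,y_N$ be independent points with law $\mu$. Call an index of a sample \textit{spoiled} if it takes part in a medium pair or in an anticlique of order $k+1$ of that sample. Let $S$ be the set of points with unspoiled indices in the sample $y_1,\dots,y_N$. Let $T$ be the corresponding set for $y_0,\dots,y_N$. Both are gap sets with no anticlique of order $k+1$.

The index $0$ is spoiled with probability at most $N\alpha+\binom Nk\beta$. If it is not spoiled, then $T=S\cup\{y_0\}$. Let $E_i$ be the event that $y_i$ occurs only once in the full sample, belongs to $T$, and is not attached to $T\setminus\{y_i\}$. The events $E_0,\dots,E_N$ are equally likely, and by Proposition~\ref{st:loo} at most $5k^2$ of them occur together.

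Suppose that $0$ is not spoiled and $E_0$ does not occur. If $y_0$ is repeated in the sample, then $y_0\in S$. Otherwise $T\setminus\{y_0\}=S$. In both cases $y_0$ is attached to $S$. All these conditions are Borel. By Fubini's theorem, for some value of $S$ the points not attached to it have measure at most
$$
N\alpha+\binom Nk\beta+\frac{5k^2}{N+1}.
$$
Take $N=\bigl\lfloor\min\{k\sqrt{5/\alpha},\ \frac k3\beta^{-1/(k+1)}\}\bigr\rfloor$. Since $\binom Nk\ls(3N/k)^k$, this sum is at most $2\sqrt5\,k\sqrt\alpha+(15k+1)\beta^{1/(k+1)}\ls\eta$. Let $A_e$ be the set of points of $X$ attached to the class of $x_e$. Then (a) holds by definition, and (b) is Proposition~\ref{st:sep}.

Let $F$ be a $D$-bounded set of edges, $D\gs2$. For each component of $F$ form the union of its sets $A_e$. There are at most $k$ unions, because the skeleton has no matching of size $k+1$, and they are separated by (b). Let $x\in A_{e_0}$ and $y\in A_{e_j}$ for a chain $e_0,\dots,e_j$ with $j\ls D$. If $j\ls1$, both points are near $x_{e_0}$. If $j\gs2$, consecutive points of the sequence $x,x_{e_1},\dots,x_{e_{j-1}},y$ are near. In either case $|x-y|\ls D$. So the unions form a cluster structure of order $k$ and width $D$. For the random set $F$ of Theorem~\ref{th:finite}, its expected measure is at least $p(1-\eta)$.
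\end{proof}

It remains to compare the two kinds of bounds.

\begin{thm}
The guaranteed measure in Hilbert space has the following properties.
\begin{enumerate}
\item[(a)] If $1<c\ls\sqrt3$, then $\psi_\infty(c)=0$. If $c>\sqrt3$, then $\psi_2(c)\gs\theta(\sqrt{1+\theta}-\sqrt\theta)^2>0$.
\item[(b)] If $\sqrt3<c\ls c_\infty$, then $\theta\ls\psi_\infty(c)\ls1/\lfloor1/\theta\rfloor$. In particular, $\psi_\infty(c)=1/s$ for $c^2=2+\sqrt{s/(s-1)}$, $s=2,3,\dots$, and
$$
\psi_D(c)\sim2(c^2-3)\quad\text{as }c\downarrow\sqrt3,\quad\text{uniformly in }2\ls D\ls\infty .
$$
\item[(c)] If $c_{t+1}\ls c<c_t$ with $t\gs3$, then $\psi_\infty(c)=\frac12+\frac1t$. We have $\psi_\infty(c)=1$ if and only if $c\gs c_3=2\cos\frac{\pi}{12}$.
\item[(d)] If $c_3\ls c<2$, then $\psi_2(c)=3m/(4m+1)$ with $m$ from~\eqref{eq:m}. If $c\gs2$, then $\psi_2(c)=1$.
\end{enumerate}
\label{th:main}
\end{thm}
\begin{proof}
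All lower bounds follow from~\eqref{eq:final} as $\alpha,\beta\to0$; for $\psi_\infty$ we then let $L\to\infty$ in case (i) of Theorem~\ref{th:finite}. The upper bound in (d) is Proposition~\ref{st:polygon}.

The other upper bounds come from Proposition~\ref{st:crystal}. For (a) take $s=t\to\infty$, noting that always $\gamma>\sqrt3$. For (c) take $s=2$, so that $\gamma=c_t$. For (b) take $s=\lfloor1/\theta\rfloor\gs2$. Then $(c^2-2)^{-2}=1-\theta\gs1-1/s$, so $c<\gamma$ for every $t\gs3$, and we let $t\to\infty$.

Finally, $\theta\sim2(c^2-3)$ as $c\downarrow\sqrt3$. The lower bound for $\psi_2$ in (a) and the upper bound for $\psi_\infty$ in (b) are both asymptotic to $\theta$.
\end{proof}

\end{document}
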